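\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\AV}{\mathrm{AVaR}_{\tau}}
\newcommand{\Vf}{V_{\mathrm{fix}}}

\title{\LARGE \bf Sharp Adaptivity Gaps for Rapid Deployment\\ Under Total Cost and Average Value at Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine how much a robot can gain from history dependent control when it minimizes the average value at risk (AVaR) of its total travel time. In the rapid deployment model of Carpin, Chow and Pavone, we prove that a route and speeds fixed before departure can always come within a factor of two of the best policy, at every confidence level. The constant two cannot be improved. The bound extends to all graphs whose travel times are new better than used. For travel times with increasing hazard rate, including those with log-concave densities, the worst ratio tends to $e/(e-1)$ as the confidence level tends to one. The route, together with a lower bound valid for all policies, is found by a few shortest path computations. We also show that every finite total cost Markov decision process has a stationary deterministic policy whose AVaR exceeds the optimum by at most the optimal AVaR from the worst state.
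\end{abstract}

\section{Introduction}
Risk aversion makes Markov decision processes (MDPs) harder both to solve and to execute. An expected cost is minimized by a table assigning one action to each state. Minimizing the average value at risk (AVaR, also called CVaR) generally requires a policy that tracks the cost incurred so far. For the total cost criterion, Carpin, Chow and Pavone \cite{CCP} compute such policies by imposing a timeout, adding a cost counter and a stage counter to the state, and solving a family of linear programs.

Their application is rapid deployment. A robot crosses a graph and chooses a speed for each move. Fast moves often fail, and a failure consumes time while leaving the robot where it was. In this model a stationary deterministic policy is simply a \emph{plan}: a route, with one speed for each edge. The experiments in \cite{CCP} compare a history dependent risk averse policy with the plan of least expected time. These differ both in their objective and in their use of feedback, which raises a question. \emph{How much better is the best policy than the best plan, when both are chosen for their AVaR?}

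In a general MDP no constant bounds this ratio, and the plan of least expected time can be arbitrarily poor even in a deployment graph (Section~\ref{sec:examples}). The best plan behaves differently. We make three contributions.
\begin{itemize}
\item We prove that the ratio is less than two on every deployment graph and at every confidence level, and that two is the best constant. The result holds for all travel times that are new better than used, and it comes with a shortest path algorithm.
\item We find the exact limiting ratio at high confidence for two narrower models. It is $e/(e-1)$ for travel times with increasing hazard rate. In deployment graphs it moves from $2$ to $e/(e-1)$ as the reliability of single moves is restricted (Table~\ref{tab}).
\item We prove a sharp additive guarantee for stationary deterministic policies in arbitrary total cost MDPs.
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes notation. The problem is stated in Section~\ref{sec:problem}. Section~\ref{sec:approx} proves the guarantees and Section~\ref{sec:alg} turns them into an algorithm. Matching examples appear in Section~\ref{sec:examples}, and Section~\ref{sec:concl} concludes.

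\begin{table}[t]
\caption{Worst ratio of the best plan to the best policy, in the limit of confidence level $\tau\to1$.}
\label{tab}
\centering
\begin{tabular}{ll}
\hline
Model & Ratio\\
\hline
New better than used travel times & $2$\\
Deployment graphs & $2$\\
\quad with each failure probability & \\
\quad zero or at least $(1-\tau)^{1/m}$ & $1/(1-(1+1/m)^{-m})$\\
Increasing hazard rate & $e/(e-1)$\\
\hline
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}
State augmentation for AVaR is due to B\"auerle and Ott \cite{BO}. For total cost, the approximation in \cite{CCP} was followed by exact algorithms of Piribauer and Baier \cite{PB} and Meggendorfer \cite{Meg}. These take exponential time in the worst case, and \cite{Meg} shows that exact optimality can require exponential memory.

The closest work is that of Su, Grand-Cl\'ement and Petrik \cite{SGP}. They prove that stationary deterministic policies optimize the entropic value at risk (EVaR) \cite{AJ} in transient MDPs. Since EVaR dominates AVaR, this gives an upper bound on the optimal AVaR, but does not say how loose that bound is. We supply the missing lower bound. The stationary solution of stopping problems with exponential utility goes back to Denardo and Rothblum \cite{DR}.

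In stochastic routing, both adaptive policies \cite{FKM,FBJ} and fixed paths \cite{NKBM} have been studied. The reduction of exponential utility to a shortest path problem is classical \cite{Loui}, and a search over the risk parameter is used by Jaillet, Qi and Sim \cite{JQS}. Our algorithm uses these known ingredients. Its guarantee against adaptive AVaR policies is the new part. Ratios of this kind are called \emph{adaptivity gaps} \cite{DGV}. We know of no earlier bound for AVaR routing that is independent of both the graph and the confidence level.

Our proofs use the ageing classes of reliability theory \cite{BP} and a renewal inequality of the kind familiar from restart strategies \cite{LSZ}. The moving threshold in Lemma~\ref{lem:vary} follows an idea from online trading \cite{EFKT}, and its potential resembles the martingales of Az\'ema and Yor \cite{AY}. The constant $1-(1+1/m)^{-m}$ also occurs in online $b$-matching \cite{KP}.

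\section{Preliminaries}\label{sec:prelim}
\subsection{Risk}
Fix a confidence level $\tau\in(0,1)$ and write
\[
\alpha:=1-\tau,\qquad L:=\ln(1/\alpha).
\]
For a nonnegative random variable $C$ we have \cite{RU}
\begin{equation}\label{eq:ru}
\AV(C)=\min_{s\ge0}\Big\{s+\frac1\alpha\E[(C-s)^+]\Big\}.
\end{equation}
AVaR is monotone, lies between $\E[C]$ and $\E[C]/\alpha$, and is at least the $\tau$-quantile of $C$. By \eqref{eq:ru}, $\Pr[C\ge T]\ge\alpha$ implies $\AV(C)\ge T$. For every $\theta>0$,
\begin{equation}\label{eq:evar}
\AV(C)\le\frac{\ln\E[e^{\theta C}]+L}{\theta}.
\end{equation}
The infimum of the right side over $\theta$ is the EVaR \cite{AJ}.

\subsection{Total Cost Markov Decision Processes}
A finite total cost MDP has a state set $X$, action sets $U(x)$, transition probabilities $\Pr(y|x,u)$, and a cost-free absorbing state $x_M$. At all other states the costs $c(x,u)$ are positive. We assume that from every state some policy has finite expected cost. This is weaker than the reachability assumption of \cite{CCP}.

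Policies may be randomized and history dependent. We write $x_k$ for the state after $k$ actions, $C_k$ for the cost of these actions, and $C$ for the total cost. We set $C=\infty$ if $x_M$ is never reached. For an initial distribution $\beta$, let $V(\beta)$ be the infimum of $\AV(C)$ over all policies. We write $V(x)$ when the initial state is $x$.

\section{Problem Formulation}\label{sec:problem}
Consider a finite directed multigraph with a start vertex $x_0$ and a goal $x_M\ne x_0$ that is reachable from every vertex. In a \emph{deployment graph}, each edge $e$ has a duration $c_e>0$ and a failure probability $q_e\in[0,1)$. An attempt at $e$ costs $c_e$. It leaves the robot in place with probability $q_e$, and otherwise takes it across $e$. Parallel edges represent different speeds. This is the model of \cite[Sec.~VII]{CCP}.

We treat it within a larger class. In a \emph{travel time graph}, each edge has a random travel time $Y_e\in(0,\infty)$, with survival function $\bar F_e(u):=\Pr[Y_e>u]$. An action consists of an outgoing edge $e$ and a cutoff $t\in(0,\infty]$. A fresh independent copy of $Y_e$ is drawn, and the action costs $\min(Y_e,t)$. The robot crosses the edge if $Y_e\le t$ and otherwise remains at its vertex. We impose the following condition on all travel time graphs.

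\begin{assumption}[New better than used]\label{ass:nbu}
For every edge $e$ and all $u,v\ge0$, $\bar F_e(u+v)\le\bar F_e(u)\bar F_e(v)$.
\end{assumption}

In words, a robot already on an edge is no worse off than one just entering it. The assumption holds if $Y_e$ has \emph{increasing hazard rate}, meaning that $\bar F_e$ is log-concave \cite{BP}. Examples are constants and laws with log-concave densities, such as exponential, uniform and truncated normal laws.

Deployment graphs are the case $\bar F_e(u)=q_e^{\lfloor u/c_e\rfloor}$, which also satisfies Assumption~\ref{ass:nbu}. One attempt corresponds to the cutoff $c_e$. Other cutoffs add no power, since the cutoff $t$ is simulated at no greater cost by up to $\lfloor t/c_e\rfloor$ attempts.

A \emph{plan} follows a fixed simple path from $x_0$ to $x_M$ with infinite cutoffs. Let $\Vf$ be the least AVaR of a plan, and let $V:=V(x_0)$ be the infimum over all policies.

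\begin{quote}
{\bf Adaptivity gap of risk averse deployment} -- Find the largest possible value of $\Vf/V$, and compute a plan that meets the resulting guarantee.
\end{quote}

\section{Approximation Strategy}\label{sec:approx}
For $\theta>0$ give each edge the weight
\[
w_e(\theta):=\theta^{-1}\ln\E[e^{\theta Y_e}]\in(0,\infty].
\]
By Jensen's inequality, $w_e(\theta)$ is nondecreasing in $\theta$ and at least $\E[Y_e]$. In a deployment graph,
\begin{equation}\label{eq:weight}
e^{\theta(c_e-w_e(\theta))}=\frac{(1-q_ee^{\theta c_e})^+}{1-q_e}.
\end{equation}
Let $\phi_x(\theta)$ be the distance from $x$ to $x_M$ under these weights, and put $\phi:=\phi_{x_0}$. Travel times along a plan are independent, so \eqref{eq:evar} gives
\begin{equation}\label{eq:B}
V\le\Vf\le B:=\inf_{\theta>0}\{\phi(\theta)+L/\theta\}.
\end{equation}
Our task is to bound $V$ from below in terms of $B$. Exponential moments do not normally give lower bounds on AVaR, because an extremely rare event can dominate them. We remove that possibility by capping the exponential cost to go.

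\subsection{A lower bound for all policies}
The following definition applies both to MDPs and to travel time graphs. Fix $\theta>0$ and $\Lambda\ge1$. A function $g:X\to[1,\Lambda]$ with $g(x_M)=1$ is a \emph{$(\theta,\Lambda)$-certificate} if
\begin{equation}\label{eq:cert}
\begin{split}
e^{-\theta b}g(x)\le{}&\E[e^{\theta(D-b)}g(x');\,D\le b]\\
&+\Lambda\Pr[D>b]
\end{split}
\end{equation}
for every $x\ne x_M$, every action at $x$, and every $b\ge0$. Here $D$ is the cost of the action and $x'$ is the next state.

\begin{lemma}[Certificates bound the tail]\label{lem:cert}
Let $g$ be a $(\theta,\Lambda)$-certificate and put $\bar g:=\E[g(x_0)]$. For every policy and all $T,s\ge0$,
\begin{gather}
\bar g e^{-\theta T}\le\E[e^{\theta(C-T)};C\le T]+\Lambda\Pr[C>T],\label{eq:tail}\\
\E[(C-s)^+]\ge\frac{\bar g e^{-\theta s}-1}{\theta\Lambda}.\label{eq:excess}
\end{gather}
If $\Lambda=1/\alpha$, then $\AV(C)\ge\theta^{-1}\ln\bar g$.
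\end{lemma}
\begin{proof}
Set $H_k=g(x_k)e^{\theta(C_k-T)}$ if $C_k\le T$, and $H_k=\Lambda$ otherwise. By \eqref{eq:cert} with $b=T-C_k$, this is a submartingale with values in $[0,\Lambda]$. Its limit equals $e^{\theta(C-T)}$ on $\{C\le T\}$ and is at most $\Lambda$ elsewhere. This proves \eqref{eq:tail}.

Integrate \eqref{eq:tail} over $T\in[s,\infty)$. The first term on the right integrates to at most $1/\theta$, and the second to $\Lambda\E[(C-s)^+]$. This gives \eqref{eq:excess}. If $\Lambda=1/\alpha$, the expression minimized in \eqref{eq:ru} is therefore at least $s+(\bar ge^{-\theta s}-1)/\theta$. Since $z-1\ge\ln z$, it is at least $\theta^{-1}\ln\bar g$.
\end{proof}

\begin{lemma}[Distances give certificates]\label{lem:dist}
In a travel time graph, $g(x):=\min\{\Lambda,e^{\theta\phi_x(\theta)}\}$ is a $(\theta,\Lambda)$-certificate.
\end{lemma}
\begin{proof}
Take an edge from $x$ to $y$ with travel time $Y$. For $u\ge0$ put $a=e^{\theta u}\bar F(u)$. We claim that
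\begin{equation}\label{eq:edge}
g(x)\le g(y)\,\E[e^{\theta Y};Y\le u]+a\,g(x).
\end{equation}
This is clear if $a\ge1$. If $a<1$, then $u>0$, and $\bar F(ju)\le\bar F(u)^j$ shows that $M:=\E[e^{\theta Y}]\le e^{\theta u}/(1-a)$ is finite. By Assumption~\ref{ass:nbu}, $Y-u$ conditioned on $Y>u$ is stochastically no larger than $Y$. Hence
\[
M\le\E[e^{\theta Y};Y\le u]+aM.
\]
The triangle inequality for distances and $M\ge1$ give $g(x)\le Mg(y)$. Multiplying this by $1-a$ proves \eqref{eq:edge}.

Now let the cutoff be $t$. If $b\ge t$, then \eqref{eq:cert} is \eqref{eq:edge} with $u=t$, multiplied by $e^{-\theta b}$. If $b<t$, it follows from \eqref{eq:edge} with $u=b$ and from $g(x)\le\Lambda$.
\end{proof}

Taking $\Lambda=1/\alpha$ in the two lemmas yields
\begin{equation}\label{eq:lower}
V\ge\min\{\phi(\theta),L/\theta\}\qquad\text{for every }\theta>0.
\end{equation}
Thus $V$ is at least the minimum, and at most the sum, of the same two numbers.

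\subsection{Plans lose less than a factor of two}
\begin{theorem}[Adaptivity gap]\label{th:two}
In every travel time graph, and in particular in every deployment graph, for every $\tau\in(0,1)$,
\[
\Vf\le B\le\Big(2-\frac{1-\ln2}{L+1/2}\Big)V<2V.
\]
\end{theorem}
\begin{proof}
We have $V>0$ by \eqref{eq:lower}, and $V<\infty$ because Assumption~\ref{ass:nbu} implies finite means. Take $\theta<(L+1/2)/V$ and the certificate of Lemma~\ref{lem:dist} with $\Lambda=2/\alpha$. If $g(x_0)=\Lambda$, then \eqref{eq:ru} and \eqref{eq:excess} give
\[
V\ge\min_{s\ge0}\Big\{s+\frac{e^{-\theta s}}{\theta\alpha}-\frac1{2\theta}\Big\}=\frac{L+1/2}{\theta},
\]
which contradicts the choice of $\theta$. Hence $\theta\phi(\theta)<L+\ln2$, and so $B<(2L+\ln2)/\theta$. Let $\theta$ increase to $(L+1/2)/V$.
\end{proof}

The deployment task in \cite{CCP} is specified by a deadline and a success probability, with AVaR serving as a proxy. The same certificate bounds the combined loss from using this proxy and from using a plan.

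\begin{corollary}[Deadlines]
Let $\tau>1/2$. If some policy reaches the goal by time $T$ with probability at least $\tau$, then some plan has AVaR, and hence $\tau$-quantile, at most $2TL/(L-\ln2)$.
\end{corollary}
\begin{proof}
Take $\theta=(L-\ln2)/T$ and $\Lambda=1/\alpha$ in Lemma~\ref{lem:dist}. By \eqref{eq:tail}, $2\alpha g(x_0)\le1+(\Lambda-1)\alpha<2$. Thus $g(x_0)<\Lambda$, which means $\phi(\theta)<L/\theta$. Now apply \eqref{eq:B}.
\end{proof}

\subsection{Smaller gaps at high confidence}
The factor two is approached by moves whose failure probability is as small as $\alpha$. When no single outcome is that decisive, we do better by lowering $\theta$ as the robot falls behind. For an integer $m\ge1$ write
\[
\gamma_m:=1-\Big(1+\frac1m\Big)^{-m},\qquad \Delta:=\frac{1+\ln L}{L}.
\]
Note that $\gamma_1=1/2$ and $\gamma_m\uparrow1-1/e$.

\begin{lemma}[A varying exponent]\label{lem:vary}
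Let $L>1$ and $\varepsilon\ge0$. Consider a random sequence of steps, each with a duration $c>0$ known before its outcome. Suppose that for every $\theta\in[L,eL]$ the outcome of a step determines a charge $d(\theta)\in[0,\infty]$ and a multiplier $\rho(\theta)\ge0$ such that:
\begin{enumerate}
\item $d(\theta)$ is nondecreasing in $\theta$;
\item $\rho(\theta)$ has conditional mean one given the past, and $\rho(\theta)\le\min\{e^{\theta(c-d(\theta))},e^{L/m}\}$;
\item if the sequence terminates, its charges $d(\theta)$ sum to at least $1-\varepsilon-L/\theta$.
\end{enumerate}
Let $C'$ be the total duration, taken to be infinite without termination. Then $\Pr[C'>\gamma_m-\Delta-\varepsilon]\ge\alpha$.
\end{lemma}
\begin{proof}
Put $\kappa=m\ln(1+1/m)<1$ and $\eta=1/L$, and define
\[
y_0=e^{-\kappa(1-\eta)},\qquad\lambda=\frac{L}{\kappa(1-\eta)}.
\]
Then $1/e<y_0<1$, $y_0^\lambda=\alpha$, and $y_0\le e^{-\kappa}+\eta$. It therefore suffices to prove $\Pr[C'>T]\ge\alpha$ for
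\[
T:=1-\varepsilon-y_0-(\ln L)/L.
\]
Index the steps by $k\ge0$ and define recursively
\begin{gather*}
\bar y_k=\max_{j\le k}y_j,\qquad\theta_k=L/\bar y_k,\\
y_{k+1}=y_k+c_k-d_k(\theta_k),
\end{gather*}
allowing the value $-\infty$. Freeze this recursion at termination, or just before a step with $y_k+c_k\ge1$. Then $\bar y_k<1$ always, so $\theta_k\in[L,eL]$. Set
\[
Z_k=e^{-\theta_k(\bar y_k-y_k)},\qquad H_k=\bar y_k^{\lambda}(Z_k-\eta).
\]
We claim that at every step before freezing,
\begin{equation}\label{eq:sub}
H_{k+1}\ge\bar y_k^\lambda(Z_k\rho_k-\eta),\qquad\rho_k:=\rho_k(\theta_k).
\end{equation}
If $\bar y_{k+1}=\bar y_k$, then condition 2 gives $Z_{k+1}\ge Z_k\rho_k$, and \eqref{eq:sub} follows. Otherwise $y_{k+1}=\bar y_{k+1}=(1+z)\bar y_k$ with $z>0$. Condition 2 and $Z_k\le1$ give $Z_k\rho_k\le e^{L\min(z,1/m)}$. By concavity, $\kappa\min(z,1/m)\le\ln(1+z)$. Using also $a^{1-\eta}\le(1-\eta)a+\eta$, we get
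\[
Z_k\rho_k\le(1+z)^{\lambda(1-\eta)}\le(1-\eta)(1+z)^\lambda+\eta.
\]
Since $Z_{k+1}=1$, this is \eqref{eq:sub}.

Hence $H_k$ is a submartingale with values in $[-\eta,1-\eta]$, and $H_0=\alpha(1-\eta)$. It remains to show that its limit is nonpositive on $\{C'\le T\}$.

A step with $y_k+c_k\ge1$ forces $C'\ge1-y_0>T$, because charges are nonnegative. So on $\{C'\le T\}$ the recursion runs until termination, say after $n$ steps. As $\theta_k\ge\theta_n$ for $k\le n$, conditions 1 and 3 give $\sum_kd_k(\theta_k)\ge1-\varepsilon-\bar y_n$. Therefore
\[
y_n\le y_0+T-(1-\varepsilon-\bar y_n)=\bar y_n-(\ln L)/L.
\]
Since $\theta_n\ge L$, we obtain $Z_n\le\eta$ and $H_n\le0$.
\end{proof}

The exponent may change while the robot is partway along an edge. The next lemma lets us divide an edge weight into valid charges.

\begin{lemma}[Dividing an edge weight]\label{lem:split}
Let $J\ge1$ be a bounded integer random variable such that $q_j:=\Pr[J>j+1\mid J>j]$ is nonincreasing in $j$. For $\zeta>0$ put
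\[
W_j(\theta):=\theta^{-1}\ln\E[e^{\theta\zeta(J-j)}\mid J>j].
\]
Whenever $q_j>0$, the difference $W_j(\theta)-W_{j+1}(\theta)$ is nonnegative and nondecreasing in $\theta$.
\end{lemma}
\begin{proof}
The residual law of $J-j$ given $J>j$ decreases stochastically with $j$. So $M_j:=e^{\theta W_j}\ge1$ is nonincreasing in $j$, which proves nonnegativity.

Differentiation shows that $I_j:=\theta^2W_j'(\theta)$ is the relative entropy of the residual law, tilted by $e^{\theta\zeta J}$, with respect to the untilted law. We must show $I_j\ge I_{j+1}$. Equality holds if $q_j=1$, and these indices precede all others. For $0<q_j<1$ put $o_j=q_j/(1-q_j)$. Under the tilted law, the continuation probability $\tilde q_j$ has odds $M_{j+1}o_j$. The chain rule for relative entropy gives
\[
I_j=(1-\tilde q_j)f_j+\tilde q_jI_{j+1},
\]
where $f_j=f(o_j,M_{j+1})$ and
\[
f(o,M)=Mo\ln M-(1+Mo)\ln\frac{1+Mo}{1+o}.
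\]
With $v=(1+Mo)/(M+Mo)\in(0,1]$ we have
\[
\partial_Mf=-o\ln v\ge0,\quad\partial_of=M(v-1-\ln v)\ge0.
\]
Also $f(0,M)=0$. Thus $f_j$ is nonnegative and nonincreasing in $j$. At the last index $q_j=0$ and $I_j=0$, and we set $f_j=0$. Backward induction now gives $I_{j+1}\le I_j\le f_j$.
\end{proof}

\begin{theorem}[Refined gaps]\label{th:fine}
Let $L>1$.

(a) In a deployment graph where every $q_e$ is zero or at least $\alpha^{1/m}$, we have $V\ge(\gamma_m-\Delta)B$.

(b) If every travel time has increasing hazard rate, then $V\ge(1-1/e-\Delta)B$.
\end{theorem}
\begin{proof}
Rescale time so that $B=1$. Then $\phi(\theta)\ge1-L/\theta$ for all $\theta$. Fix any policy.

(a) Let the steps be the attempts. On a failure at $e$, set $d=0$ and $\rho=\min\{e^{\theta c_e},1/q_e\}$. On a success, set $d=w_e(\theta)$ and let $\rho\le1$ be the quantity in \eqref{eq:weight}. The mean of $\rho$ is
\[
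\min\{q_ee^{\theta c_e},1\}+(1-q_ee^{\theta c_e})^+=1,
\]
and $1/q_e\le e^{L/m}$ whenever failure is possible. If the goal is reached, the successful attempts form a walk from $x_0$ to $x_M$, so the charges sum to at least $\phi(\theta)$. Lemma~\ref{lem:vary} with $\varepsilon=0$ gives $\AV(C)\ge\gamma_m-\Delta$.

(b) Fix $m$ and $\varepsilon>0$. Let $\phi^{(n)}$ be the distance for the travel times $\min(Y_e,n)$. The continuous functions $\min\{1,\phi^{(n)}(\theta)+L/\theta\}$ increase to $1$. By Dini's theorem we may fix $n$ such that
\[
\phi^{(n)}(\theta)\ge1-\varepsilon-L/\theta\quad\text{on }[L,eL].
\]
Take $0<\zeta\le1/(em)$. For an action with drawn travel time $Y$ and cutoff $t$, put $J=\lceil\min(Y,n)/\zeta\rceil$. Log-concavity of $\bar F$ shows that $J$ satisfies the hypothesis of Lemma~\ref{lem:split}.

Represent the action by steps of duration $\zeta$. Step $j\ge0$ is present if $j<J$ and $j\zeta<t$, and it reveals whether $J=j+1$. If so, its charge is $W_j(\theta)$. Otherwise its charge is $W_j(\theta)-W_{j+1}(\theta)$. The robot's observation of the action is revealed after these steps. This representation is used only in the analysis and does not alter the policy.

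Lemma~\ref{lem:split} and Jensen's inequality give condition 1. Set $\rho=e^{\theta(\zeta-d)}$. This has conditional mean one because
\[
e^{\theta W_j}=e^{\theta\zeta}\big(1-q_j+q_je^{\theta W_{j+1}}\big),
\]
and $\rho\le e^{eL\zeta}\le e^{L/m}$. If the robot crosses the edge, all $J$ steps are present and their charges telescope to $W_0(\theta)$. This is at least the weight of $\min(Y,n)$, so condition 3 holds.

If $N$ is the number of actions, then $C'\le C+\zeta N$, and $N$ is finite whenever $C$ is. Apply Lemma~\ref{lem:vary} and let $\zeta\downarrow0$ to get $\Pr[C\ge\gamma_m-\Delta-\varepsilon]\ge\alpha$. Hence $\AV(C)\ge\gamma_m-\Delta-\varepsilon$. Finally let $\varepsilon\to0$ and $m\to\infty$.
\end{proof}

Theorem~\ref{th:fine} identifies the limiting constants. Since $\Delta$ decays slowly, Theorem~\ref{th:two} is the stronger bound at customary confidence levels.

\subsection{General total cost MDPs}
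In a general MDP an unlucky transition may lead to a state much worse than the initial one. The risk from the worst state then controls the loss. Let $V_{\max}:=\max_xV(x)$.

\begin{theorem}[Stationary policies]\label{th:mdp}
For every finite total cost MDP and every $\tau$, there is a stationary deterministic policy that satisfies
\[
\AV(C)\le V(\beta)+V_{\max}
\]
simultaneously for all initial distributions $\beta$.
\end{theorem}
\begin{proof}
Take $A>V_{\max}$, $\theta=L/A$ and $\Lambda=1/\alpha=e^{\theta A}$. Consider the equations $g(x_M)=1$ and
\[
g(x)=\min\Big\{\Lambda,\ \min_u e^{\theta c(x,u)}\sum_y\Pr(y|x,u)g(y)\Big\}
\]
for $x\ne x_M$. Iteration from $g\equiv1$ increases to a solution. This solution is a certificate: \eqref{eq:cert} follows from the second term of the minimum if $b\ge c(x,u)$, and from the first otherwise.

Lemma~\ref{lem:cert} gives $g(x)\le e^{\theta V(x)}<\Lambda$, so the cap is inactive at every state. Choose a minimizing action at each state. Under this policy $g(x_k)e^{\theta C_k}$ is a martingale. Since $g\ge1$, monotone convergence and Lemma~\ref{lem:cert} give
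\[
\E[e^{\theta C}]\le\bar g\le e^{\theta V(\beta)}.
\]
By \eqref{eq:evar}, $\AV(C)\le V(\beta)+A$. There are finitely many stationary deterministic policies, so one of them works along a sequence $A\downarrow V_{\max}$.
\end{proof}

Stationary policies are therefore within a factor two from the worst initial state of any MDP. If every transient state offers a reset to $x_0$ at cost at most $r$, then $V_{\max}\le V(x_0)+r$, and the guarantee is $2V(x_0)+r$. The proof bounds EVaR as well, so the EVaR-optimal policies of \cite{SGP} inherit the AVaR guarantee when costs are positive.

\section{Solution Algorithm}\label{sec:alg}
We return to travel time graphs. For $A>0$, compute a shortest path under the weights $w_e(L/A)$. If its length is at least $A$, then $V\ge A$ by \eqref{eq:lower}. Otherwise the path is a plan with AVaR less than $2A$. This gives a bisection procedure.
\begin{enumerate}
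\item Store a plan of least expected time $\mu$. Set $a=\mu$ and $\bar a=\mu/\alpha$.
\item Put $A=\sqrt{a\bar a}$. If $\phi(L/A)\ge A$, set $a=A$. Otherwise set $\bar a=A$ and store the shortest path.
\item Perform step 2 a total of $k$ times, then return the stored plan and $a$.
\end{enumerate}

\begin{theorem}[Certified planning]
The output satisfies
\[
a\le V\le\AV(C)\le2e^{L/2^k}a,
\]
where $C$ is the cost of the returned plan.
\end{theorem}
\begin{proof}
Initially $\mu\le V$ by \eqref{eq:lower} with $\theta=L/\mu$, and the stored plan has AVaR at most $\mu/\alpha$. Each iteration preserves both $a\le V$ and the bound $2\bar a$ on the AVaR of the stored plan. It also halves $\ln(\bar a/a)$, which starts at $L$.
\end{proof}

For deployment graphs the weights are given in closed form by \eqref{eq:weight}. At the level $\tau=0.95$ used in \cite{CCP}, eleven runs of Dijkstra's algorithm certify a factor below $2.01$. No timeout, cost grid or augmented state is needed.

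To attain the constants of Theorems~\ref{th:two} and~\ref{th:fine}, first run the procedure until $\bar a\le2a$. Then $B<2V\le8a$, so only $A\le8a$ matters in $B=\inf_A\{\phi(L/A)+A\}$. Since $\phi(L/A)$ is nonincreasing in $A$, trying the first $\lceil8/\varepsilon\rceil$ positive multiples of $\varepsilon a$ finds a plan with AVaR at most $B+\varepsilon V$.

\section{Worst-Case Deployment Scenarios}\label{sec:examples}
We now show that the constants are sharp. Both constructions use the numbers
\[
y_j=(1+1/m)^{j-m},\qquad 0\le j\le m,
\]
which satisfy $y_m=1$, $1-y_0=\gamma_m$ and $y_{j+1}-y_j=y_j/m$. We write $\xi,\xi_0,\xi_1,\dots$ for independent unit exponential variables, and note that $\AV(\xi)=1+L$.

\begin{theorem}[Sharpness]\label{th:sharp}
(a) For every $\tau$ and $m$, the supremum of $\Vf/V$ over deployment graphs with every $q_e$ zero or at least $\alpha^{1/m}$ is at least $(\gamma_m+1/(1+L))^{-1}$.

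(b) With constant and exponential travel times, the supremum has lower limit at least $e/(e-1)$ as $\tau\to1$. This holds even if all cutoffs must be infinite.
\end{theorem}
\begin{proof}
(a) From $x_0$ provide routes $j=0,\dots,m-1$. Route $j$ starts with an edge of duration $y_j/m$ and failure probability $\alpha^{1/m}$. It continues to the goal by a sure edge of duration $1-y_{j+1}$, omitted when $j=m-1$. Add a direct edge to the goal with duration $\delta/(1+L)$ and failure probability $e^{-\delta}$, where $0<\delta\le L/m$.

With probability $\alpha$, route $j$ suffers at least $m$ failures and costs at least $(m+1)y_j/m+1-y_{j+1}=1$. The direct edge has travel time $\delta\lceil\xi/\delta\rceil/(1+L)\ge\xi/(1+L)$. Hence $\Vf\ge1$.

Now attempt routes $0,\dots,m-1$ once each, and follow the first that succeeds. If this is route $j$, the total time is
\[
(y_{j+1}-y_0)+(1-y_{j+1})=\gamma_m.
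\]
All attempts fail with probability $\alpha$, also after time $\gamma_m$. In that case use the direct edge. Taking $s=\gamma_m$ in \eqref{eq:ru} gives $V\le\gamma_m+(1+\delta)/(1+L)$. Let $\delta\to0$.

(b) Take a chain of edges $j=0,\dots,m-1$ from $x_0$, with travel times $y_j\xi_j/L$. After edge $j$, provide an exit to the goal of constant duration $1-y_j$. The plan using this exit costs at least $1$ when $\xi_j\ge L$, so $\Vf\ge1$.

Let $r_j$ be the time at which edge $j$ is completed, minus $y_{j+1}-y_0$. Consider the policy that takes the first exit with $r_j\le0$, or the last exit if there is none. If it exits after edge $j$, its cost is at most $\gamma_m+1/m+r_j$. Put $S=\sum_{j<m}\xi_j$ and $r_{-1}=0$. If the last exit is used, then $r_j>0$ for $0\le j<m-1$, and summation by parts gives
\[
\frac SL-1=\sum_{j=0}^{m-1}\frac{r_j-r_{j-1}}{y_j}\ge\frac{r_{m-1}}{y_{m-1}}.
\]
In all cases, therefore, $C\le\gamma_m+1/m+(S/L-1)^+$. For $\delta>0$, \eqref{eq:ru} yields
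\[
V\le\gamma_m+\frac1m+\delta+e^L\,\E[(S/L-1-\delta)^+].
\]
Since $S$ has density $u^{m-1}e^{-u}/(m-1)!$, the last term tends to zero as $L\to\infty$. Then let $\delta\to0$ and $m\to\infty$.
\end{proof}

Theorems~\ref{th:two}, \ref{th:fine} and~\ref{th:sharp} establish Table~\ref{tab}. For deployment graphs they also give the order of convergence:
\[
2-\frac4{L+3}\le\sup\frac{\Vf}{V}\le2-\frac{1-\ln2}{L+1/2}.
\]
The lower bound uses $m=1$, which is a single passage with two speeds. There $V=V_{\max}$, so the coefficient of $V_{\max}$ in Theorem~\ref{th:mdp} is also sharp. The examples in part (a) satisfy both assumptions of \cite{CCP}.

Three further examples mark the limits of the results.

\emph{The plan must be chosen for its risk.} Compare an edge of duration $\delta$ and failure probability $e^{-\delta}$ with a parallel sure edge of duration $1+2\delta$. The first has the smaller mean. As $\delta\to0$, its AVaR exceeds that of the second by a factor tending to $1+L$.

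\emph{Assumption~\ref{ass:nbu} cannot be dropped.} Let $N=2^k$ and $\alpha=2^{-N}$. Offer a quick move of duration one that fails with probability $1/2$. Offer also an edge that takes time $N+1$ with probability $\alpha$, and time one otherwise. Both plans have AVaR at least $N$. Making up to $k$ quick attempts before using the other edge gives AVaR at most $k+2$. Modeling the delay by an extra state shows that, in Theorem~\ref{th:mdp}, $V_{\max}$ cannot be replaced by a constant multiple of $V(\beta)$.

\emph{The guarantee does not extend to mixtures of levels.} Let $\alpha=2^{-N^2}$ and measure risk by $(1-1/N)\E[C]+\AV(C)/N$. Offer the same quick move and a sure move of duration $N$. Both plans have risk at least $N$. Making up to $N$ quick attempts before the sure move gives $\E[C]\le3$ and $C\le2N$, and hence risk at most $5$.

\section{Conclusions}\label{sec:concl}
History dependent control can nearly halve the AVaR of a deployment mission, but it can never do more. The proof rests on a capped exponential cost to go, which bounds the AVaR of every policy from below. It yields a shortest path algorithm with a certificate, and a guarantee for stationary policies in general total cost MDPs. A varying exponent gives the exact limiting gaps for less reliable moves and for increasing hazard rates.

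The exact gap at a fixed confidence level remains open. For deployment graphs at $\tau=0.95$, our bounds place it between $1.33$ and $1.92$. We also do not know whether $e/(e-1)$ bounds the gap at every level when hazard rates are increasing.

\end{document}
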